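\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\en}[1]{\|#1\|_{\mathcal E}}

\begin{document}

\title{Hierarchical Federated Learning with Non-Markov Mobility:\\ An Exact Drift Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles that move between edge servers mix heterogeneous data, which helps hierarchical federated learning (HFL). Existing analyses give upper bounds, and evaluate them by modelling each vehicle as a Markov chain over the cells. We determine the effect of mobility for independent vehicles following any stationary, spatially homogeneous mobility law. Under a density condition, the client drift equals, up to a factor $1+o(1)$, an explicit function of the two-point statistics of one trajectory. When the mobility is mixing, the drift fixes the worst-case convex convergence rate up to universal constants. In a large planar city where a vehicle makes $s$ handovers per cloud round, mobility divides the drift by a factor of order between $s$ and $s^{3/2}$. Markov mobility is the worst case and straight driving is the best. For straight-driving vehicles, aggregating less often at the edge can make training faster by an unbounded factor.
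\end{abstract}

\section{Introduction}

Federated learning trains a shared model on data that stay with their owners \cite{mcmahan}. In hierarchical federated learning (HFL), edge servers frequently average the models of nearby devices, and a cloud server occasionally averages all of them \cite{liu,abad}. When the devices are vehicles, the group served by an edge server changes during training. Feng et al.\ studied the uploads that are lost in this way \cite{feng}. Chen et al.\ observed that movement also has a benefit \cite{chen}. They bounded the training loss through the gradient differences between the edges and the cloud. In their experiments, accuracy on edge non-i.i.d.\ data rose with vehicle speed and then saturated.

The size of this benefit is not known. The sequel \cite{chen2} identifies two mechanisms, the fusion of data and the shuffling of models, and evaluates its upper bound for a Markov chain over the cells. That is the usual model in convergence analyses \cite{survey}. Real vehicles have headings, destinations and routes, so their sequences of cells are not Markov. General theory does not fill the gap. It treats groups that stay fixed \cite{wang}, positions that are redrawn independently in each round \cite{sarwate}, or changing networks through a worst-case contraction or connectivity parameter \cite{koloskova,jahani}. The recent full-spectrum analysis \cite{takezawa} concerns a fixed network, and its heterogeneity term still depends on the spectral gap. Matching lower bounds are available for FedAvg with one server \cite{glasgow,patel}.

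This paper analyzes the algorithm of \cite{chen} without a Markov assumption. Its contributions are the following.
\begin{itemize}
\item We give an asymptotically exact formula for the client drift under every stationary, homogeneous mobility law (Theorem~\ref{thm:main}). Trajectories may have arbitrarily long memory. In a planar city, the formula needs only polylogarithmically many handovers per cell and edge round, and it can fail with a constant number. The drift determines the convergence rate from above and below (Proposition~\ref{prop:rate}).
\item We find the least and the greatest benefit that such mobility can bring in a planar city (Theorem~\ref{thm:city}). Two laws with the same handover matrix attain the two extremes. Hence that matrix does not determine the convergence rate.
\item We show that, at a fixed cloud period, removing edge aggregations can speed up training by a polynomial factor (Theorem~\ref{thm:less}). The bounds for static devices in \cite{liu,wang} suggest the opposite.
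\end{itemize}

Section~\ref{sec:sys} sets up the system. Section~\ref{sec:conv} proves the convergence rate and the drift formula. Section~\ref{sec:city} applies them to a planar city, and Section~\ref{sec:end} concludes.

\section{HFL Systems}\label{sec:sys}

There are $N\ge2$ cells, each with one edge server, and $M\ge2$ vehicles with datasets of equal size. Put $n=M/N$. Vehicle $m$ has the loss $f_m$, and the task is to minimize $F=\frac1M\sum_m f_m$. Let $X^m_t$ be the cell of vehicle $m$ at the $t$-th edge aggregation.

\begin{assu}\label{as:mob}
The cells form a finite abelian group $\mathcal C$. The trajectories $X^1,\dots,X^M$ are independent copies of a process $X=(X_t)_{t\in\mathbb Z}$ whose law is invariant under time shifts and under translations of $\mathcal C$.
\end{assu}

Rings and wrap-around square or hexagonal layouts are of this form. The assumption allows Manhattan, random waypoint and Gauss--Markov motion on them, as well as parked cars, randomly placed periodic routes, and mixtures of these. We call the mobility \emph{mixing} if the time shift of $X$ is mixing in the sense of ergodic theory. This is assumed only where stated.

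\subsection{Mob-HierFAVG}

We study Mob-HierFAVG \cite{chen} with exact gradients, as in the analysis there. The edges aggregate every $\tau_l\ge1$ local updates. The cloud aggregates every $\tau_e\ge2$ edge rounds, that is, every $\tau_c=\tau_l\tau_e$ updates.

For $y=(y_m)_{m\le M}$ let $\|y\|_M^2=\frac1M\sum_m\|y_m\|^2$. Let $\Pi_t$ average the entries of vehicles that share a cell in round $t$, and let $J$ average all entries. Both are orthogonal projections. All vehicles start from a model $w^{(0)}$, and the stacked models evolve as
\[
\bw^{(j)}=W_j\big(\bw^{(j-1)}-\eta\nabla f(\bw^{(j-1)})\big),\qquad
W_j=\begin{cases} I,&\tau_l\nmid j,\\ \Pi_{j/\tau_l},&\tau_l\mid j,\ \tau_c\nmid j,\\ J,&\tau_c\mid j,\end{cases}
\]
where $\nabla f(\bw)=(\nabla f_m(w_m))_m$. After $T=K\tau_c$ updates, the output $\hat w$ is the mean of the cloud models at the times $k\tau_c$, $0\le k<K$.

\subsection{Data Distribution}

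We distinguish two situations.

(1) \emph{Independent data.} The losses are arbitrary but are assigned independently of the trajectories. This includes the i.i.d.\ and local non-i.i.d.\ cases of \cite{chen}.

(2) \emph{Location-dependent data.} The losses may be any measurable function of the trajectories. This includes the edge non-i.i.d.\ case, in which the initial cell of a vehicle determines its data.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Definitions}

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\begin{defi}
For a fixed $g\in\mathbb R^M$ with zero sum, let $y_0=0$ and $y_t=\Pi_t(y_{t-1}+g)$. The \emph{drift factor} $H$ and the \emph{effective period} $D$ are given by
\[
\frac1{\tau_e}\sum_{t=0}^{\tau_e-1}\E\|y_t\|_M^2=H\|g\|_M^2,\qquad D^2=\tau_l^2H+\tau_l^2-1 .
\]
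\end{defi}

The sum is a permutation-invariant quadratic form in $g$, so $H$ does not depend on $g$. Also $H>0$, since $\Pi_1g\ne0$ with positive probability when $g\neq0$.

The drift factor involves products of dependent random $M\times M$ matrices. We will express it through one trajectory.

\begin{defi}
For a character $\chi$ of $\mathcal C$, let
\[
\lambda_\chi=\E\chi(X_0-X_1),\qquad S_{\chi,t}=\sum_{r=1}^t\lambda_\chi^{t-r}\,\overline{\chi(X_r)},\qquad h_\chi=\frac1{\tau_e}\sum_{t=0}^{\tau_e-1}\E|S_{\chi,t}|^2 .
\]
Further, let
\[
H^*=\frac1M\sum_{\chi\ne1}h_\chi,\qquad \gamma_\chi=1-|\lambda_\chi|^2+\frac1{\tau_e},\qquad G=\sum_{\chi\ne1}\frac1{\gamma_\chi},\qquad \ell=\ln(M\tau_e),\qquad \eps=\sqrt{\frac{G\ell^3}{M}} .
\]
\end{defi}

The $\lambda_\chi$ are the eigenvalues of the handover matrix $P(x,x')=\Pr(X_1=x'\mid X_0=x)$. Our main theorem states that $H=(1+O(\eps))H^*$.

\subsection{Convergence}

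We first show that $D$ determines the rate of convergence.

\begin{assu}\label{as:loss}
Each $f_m$ is convex and $\beta$-smooth on a Euclidean space. The loss $F$ has a minimizer $w^*$ with $\|w^{(0)}-w^*\|\le R$ and $\frac1M\sum_m\|\nabla f_m(w^*)\|^2\le\zeta^2$. Here $\beta,R,\zeta>0$ are fixed.
\end{assu}

\begin{prop}\label{prop:rate}
Let Assumptions~\ref{as:mob} and~\ref{as:loss} hold, and put $\mathrm{Err}=\E[F(\hat w)-F(w^*)]$.

(i) For independent data and $\eta\le1/(2\beta\tau_c)$,
\[
\mathrm{Err}\le C\Big(\frac{R^2}{\eta T}+\beta\eta^2\zeta^2D^2\Big).
\]
If the mobility is mixing, this also holds for location-dependent data once $K\ge K_0$.

(ii) If the mobility is mixing and $T\ge T_0$, then for either kind of data
\[
\inf_{0<\eta\le1/\beta}\ \sup_{\mathrm{problems}}\mathrm{Err}\ \asymp\ \Big(\frac{\beta\zeta^2D^2R^4}{T^2}\Big)^{1/3}.
\]
The thresholds $K_0,T_0$ may depend on the mobility law and on $M,\tau_l,\tau_e,\beta,R,\zeta$.
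\end{prop}

\begin{proof}
We subtract the drift generated at the optimum, as is done for random reshuffling in \cite{mishchenko}. Let $g_m=\nabla f_m(w^*)$, $z^{(0)}=0$ and $z^{(j)}=W_j(z^{(j-1)}-\eta g)$. Then $z$ vanishes at each cloud aggregation. Let $\mathcal Z_k$ be the mean of $\eta^{-2}\|z^{(j)}\|_M^2$ over the epoch $k\tau_c\le j<(k+1)\tau_c$. The $\mathcal Z_k$ form a stationary sequence of quadratic forms in $g$, and they do not involve $\eta$.

In the first epoch, $z^{(t\tau_l+i)}=-\eta(\tau_ly_t+ig)$ for $0\le i<\tau_l$. The mean of $\|\tau_ly_t+ig\|_M^2$ over $i$ is
\[
\big\|\tau_ly_t+\tfrac{\tau_l-1}2g\big\|_M^2+\tfrac{\tau_l^2-1}{12}\|g\|_M^2\asymp\tau_l^2\|y_t\|_M^2+(\tau_l^2-1)\|g\|_M^2 .
\]
Hence $\E\mathcal Z_k\asymp D^2\|g\|_M^2$ for fixed $g$. Products and powers of mixing shifts are mixing, so $(\mathcal Z_k)$ is ergodic when the mobility is mixing.

\emph{Upper bound.} Put $p_j=\bw^{(j)}-w^*-z^{(j)}$ and $\Gamma_j=\nabla f(\bw^{(j)})-g$, so that $p_{j+1}=W_{j+1}(p_j-\eta\Gamma_j)$. Let $\Lambda_j$ be the mean over $m$ of $f_m(w_m^{(j)})-f_m(w^*)-\langle g_m,w_m^{(j)}-w^*\rangle$. Convexity and smoothness give
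\[
\|\Gamma_j\|_M^2\le2\beta\Lambda_j,\qquad \langle\Gamma_j,\bw^{(j)}-w^*\rangle_M\ge\Lambda_j+\|\Gamma_j\|_M^2/(2\beta).
\]
Expanding the square, and using Young's inequality and $\eta\le1/(2\beta)$, we get
\[
\|p_{j+1}\|_M^2\le\|p_j\|_M^2-2\eta\Lambda_j+2\eta\beta\|z^{(j)}\|_M^2 .
\]
Thus $\frac1T\sum_{j<T}\Lambda_j\le R^2/(2\eta T)+\beta\eta^2\bar{\mathcal Z}$, where $\bar{\mathcal Z}=\frac1K\sum_{k<K}\mathcal Z_k$.

Let $\bar w_k$ be the cloud model that starts epoch $k$, and let $\bar\Lambda_k$ be the mean of $\Lambda_j$ over this epoch. For $j$ in the epoch, smoothness gives $F(\bar w_k)-F(w^*)\le2\Lambda_j+\beta\|\bw^{(j)}-\bar w_k\|_M^2$. Moreover $\|\bw^{(j)}-\bar w_k\|_M\le\|z^{(j)}\|_M+\eta\sum_i\|\Gamma_i\|_M$, with $i$ running over the epoch. Averaging over $j$ yields $F(\bar w_k)-F(w^*)\le3\bar\Lambda_k+2\beta\eta^2\mathcal Z_k$. By convexity, on every realization,
\[
F(\hat w)-F(w^*)\le \frac{3R^2}{2\eta T}+5\beta\eta^2\bar{\mathcal Z}.
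\]
This proves (i) for independent data. Under mixing, the ergodic theorem shows that for large $K$ the form $\bar{\mathcal Z}$ differs from its mean by at most $D^2$ in expected operator norm. This bound is uniform in $g$, so it covers location-dependent data.

\emph{Lower bound.} We show that there is $\eta_0>0$ such that, for every $\eta\le\eta_0$ and every $K$, some fixed problem has
\begin{equation}\label{eq:lower}
\mathrm{Err}\ge c\big(\min\{\beta R^2,R^2/(\eta T)\}+\mu R^2\big),\qquad \mu=\beta\eta^2\zeta^2D^2/R^2 .
\end{equation}
The losses $f_m(w)=\frac12\min\{\beta,1/(2\eta T)\}\|w\|^2$ with $\|w^{(0)}\|=R$ give the first term. Take $\eta_0\le1/(2\beta\tau_c)$ so small that $\mu\le\beta/2$, and put $k_0=\lceil1/(\eta\mu\tau_c)\rceil$. If $K<2k_0$, then $\mu\le4/(\eta T)$ and the first term suffices. So let $K\ge2k_0$.

Fix scalars $g_m$ with zero sum and $\|g\|_M=\zeta$. Let $\psi(\rho)=\rho$ for $\rho\ge R$ and $\psi(\rho)=(\rho^2+R^2)/(2R)$ otherwise. On $\mathbb R^2$, take
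\[
f_m(\xi,\theta)=\frac{\beta R}2\big[\psi(\rho)-R-\theta\big]+\frac\mu2\theta^2+g_m\xi,\qquad \rho=\sqrt{\xi^2+(R+\theta)^2}.
\]
These losses are convex and $\beta$-smooth, with $F\ge\mu\theta^2/2$ and $F(0)=0$. Start at $w^{(0)}=w^*=0$. The coordinate $\theta$ stays nonnegative, and a local update reads
\[
\xi\leftarrow\Big(1-\frac{\eta\beta R}{2\rho}\Big)\xi-\eta g_m,\qquad
\theta\leftarrow(1-\eta\mu)\theta+\frac{\eta\beta R}2\Big(1-\frac{R+\theta}\rho\Big).
\]

Let $\alpha=\eta\tau_c\max_m|g_m|$, and suppose an epoch starts with $|\xi|=a$. During the epoch, every $|\xi_m|$ is at most $a+\alpha$, and every $\xi_m$ stays within $\alpha+(a+\alpha)/4$ of the starting value. If $a\ge2\alpha$, no sign changes, so the mean of $\xi$ moves toward zero. By induction $a\le3\alpha$. Hence $|\xi_m|\le4\alpha\le R$ at all times when $\eta_0$ is small. Also $\|(I-J)\xi^{(j)}-z^{(j)}\|_M\le\frac{\eta\beta}2\sum_i\|\xi^{(i)}\|_M$, with $i$ running over the epoch. Therefore $\sum_j\|z^{(j)}\|_M^2\le2\sum_j\|\xi^{(j)}\|_M^2$ in each epoch.

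Let $\bar\theta_k$ be the value of $\theta$ that starts epoch $k$. If $\bar\theta_k\le R$, then $\rho^2\le10R^2$ throughout the epoch. Since $1-(R+\theta)/\rho\ge\xi^2/(2\rho^2)$, the last term of the $\theta$-update is then at least $\eta\beta\xi^2/(40R)$. That term is always nonnegative, and $(1-\eta\mu)^{k_0\tau_c}\ge c$. Either one of the last $k_0$ epochs started above $R$ or none did, so for $k\ge k_0$,
\[
\bar\theta_k\ge c\min\Big\{R,\ \frac{\beta\eta^3\tau_c}R\sum_{i=k-k_0}^{k-1}\mathcal Z_i\Big\}.
\]
For small $\eta_0$ the integer $k_0$ is large. By the ergodic theorem, the sum is then at least $ck_0\zeta^2D^2$ with probability at least $1/2$. Thus $\E\bar\theta_k\ge cR$, and Jensen's inequality gives $\mathrm{Err}\ge c\mu R^2$. This proves \eqref{eq:lower}.

For (ii), use (i) with $\eta^3=R^2/(\beta\zeta^2D^2T)$, and minimize \eqref{eq:lower} over $\eta\le\eta_0$. For $\eta_0<\eta\le1/\beta$, multiply the hard losses for $\eta_0$ by $\eta_0/\eta$. The iterates do not change, so the error exceeds a positive number that does not depend on $T$ or $\eta$.
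\end{proof}

The number of updates needed to reach a small target error is therefore proportional to $D$. It remains to compute $H$.

\subsection{The Drift Factor}

In this subsection we write $\tau=\tau_e$ and assume $\eps\le c_0$ for a small universal $c_0$. Since $G\ge N/3$, both $n$ and $\ell$ are then as large as we need.

We treat a whole cloud epoch as one linear system in space and time. Its matrix is a sum of $M$ independent terms, one per trajectory, so no independence in time is required. We compare it with its mean in a norm given by the symmetric part, as in the sparsification of directed Laplacians \cite{cohen}. That comparison is too coarse by itself, because the sums $S_{\chi,t}$ may have strong cancellations. We therefore bound the systematic and the random error separately, as in stochastic homogenization \cite{gloria}.

We use two known inequalities. The first follows from the matrix Bernstein inequality \cite[Thm.~1.6]{tropp}. Let $Y_1,\dots,Y_M$ be i.i.d.\ real $d\times d$ matrices for which $\|Y_1\|$, $\|\E Y_1Y_1^\top\|$ and $\|\E Y_1^\top Y_1\|$ are at most $b$. Then, for $\eps\le1$,
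\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\frac1M\sum_mY_m-\E Y_1\Big\|>\eps\Big)\le2d\exp(-cM\eps^2/b).
\end{equation}
The second follows from \cite[Thm.~2]{bblm} and Jensen's inequality. Let $Z$ be a bounded function of independent variables, and let $Z'_m$ be its value after the $m$-th variable is resampled. Then, for $q\ge2$,
\begin{equation}\label{eq:bblm}
\|Z-\E Z\|_{L^q}^2\le Cq\,\Big\|\sum_m|Z-Z_m'|^2\Big\|_{L^{q/2}} .
\end{equation}

For a function $a$ on $\mathcal C$, the norm $\|a\|$ and inner products refer to the uniform probability measure. Write $a=\sum_\chi\hat a(\chi)\chi$, and let $a^\circ$ be $a$ minus its mean. By translation invariance,
\begin{equation}\label{eq:Q0}
Q_0(a,a'):=\E|a(X_0)-a'(X_1)|^2=\sum_\chi\Big(|\hat a'(\chi)-\lambda_\chi\hat a(\chi)|^2+(1-|\lambda_\chi|^2)|\hat a(\chi)|^2\Big).
\end{equation}
The right side is unchanged if we swap $a,a'$ and conjugate $\lambda_\chi$. Put $Q=Q_0+(\|a^\circ\|^2+\|a'^\circ\|^2)/\tau$. By the Cauchy--Schwarz inequality,
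\begin{equation}\label{eq:sup1}
\|a^\circ\|_\infty^2\le G\sum_{\chi\ne1}\gamma_\chi|\hat a(\chi)|^2\le G\,Q(a,a'),\qquad\text{and likewise for }a'.
\end{equation}
Let $\hat Q_r$ be $Q$ with $Q_0$ replaced by $\frac1M\sum_m|a(X_r^m)-a'(X^m_{r+1})|^2$.

A \emph{field} is a sequence $u=(u_r)_{1\le r<\tau}$ of functions on $\mathcal C$, extended by $u_0=u_\tau=0$. For a trajectory $X$, define
\begin{equation}\label{eq:B}
\B_X(\phi,u)=\sum_r\phi_r(X_r)\big[u_r(X_r)-u_{r-1}(X_{r-1})\big]=\sum_ru_r(X_r)\big[\phi_r(X_r)-\phi_{r+1}(X_{r+1})\big].
\end{equation}
Let $\B=\E\B_X$ and $\hat\B=\frac1M\sum_m\B_{X^m}$. For real $u$, the number $2\B_X(u,u)$ is the sum of the squared increments of $r\mapsto u_r(X_r)$. So $2\B(u,u)=\sum_{r=1}^\tau Q_0(u_{r-1},u_r)$. Define the energy norm by
\[
\en u^2=\sum_{r=1}^\tau Q_0(u_{r-1},u_r)+\frac1\tau\sum_r\|u_r^\circ\|^2 .
\]
As in \eqref{eq:sup1},
\begin{equation}\label{eq:sup2}
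\sum_r\|u_r^\circ\|_\infty^2\le G\sum_r\sum_{\chi\ne1}\gamma_\chi|\hat u_r(\chi)|^2\le G\en u^2 .
\end{equation}

Let $n_r(x)$ be the number of vehicles in cell $x$ in round $r$. Call a configuration $\omega=(X^1,\dots,X^M)$ \emph{good} if
\begin{enumerate}
\item[(a)] $|n_r(x)-n|\le\eps n$ for all $x$ and $1\le r<\tau$;
\item[(b)] $|\hat Q_r-Q|\le\eps Q$ for all $1\le r<\tau$;
\item[(c)] $|\hat\B(\phi,u)-\B(\phi,u)|\le\eps\en\phi\en u$ for all real fields $\phi,u$.
\end{enumerate}

\begin{lemma}\label{lem:good}
A configuration is good with probability at least $1-\exp(-c\ell^3)$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:bern} with $b=CG$ to each condition. For (a), use the scalar $N\mathbf 1\{X_r=x\}\le3G$. For (b), work modulo the kernel of $Q$, with $Q$ as the squared norm. The nonnegative form $|a(X_r)-a'(X_{r+1})|^2$ has mean at most $Q$. It is at most $CGQ$, by \eqref{eq:sup1} and the term $\chi=1$ of \eqref{eq:Q0}. These two facts also bound the second moment of its matrix.

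For (c), let $u^c=u-u^\circ$. The form $\B_X(\phi^c,u^c)$ does not depend on $X$. Subtracting it from $\B_X(\phi,u)$ leaves
\[
\B_X(\phi^\circ,u)+\B_X(\phi^c,u^\circ)=\B_X(\phi,u^\circ)+\B_X(\phi^\circ,u^c).
\]
Let $Y$ represent this form in the energy inner product. Apply Cauchy--Schwarz and \eqref{eq:sup2} to the left side, using the first expression in \eqref{eq:B} for the first term and the second expression for the second. This gives
\[
\en{Yu}\le\sqrt G\Big(\sqrt{2\B_X(u,u)}+\en u\Big).
\]
Hence $\E\en{Yu}^2\le4G\en u^2$. Splitting $u=u^c+u^\circ$ gives $\sqrt{2\B_X(u,u)}\le(1+2\sqrt G)\en u$, so $\|Y\|\le CG$. The right side of the identity gives the same bounds for the adjoint of $Y$.

The total failure probability is at most $CN\tau\exp(-c\ell^3)$, and $N\tau\le\exp(\ell)$.
\end{proof}

The \emph{response} of $\omega$ to a source field $\sigma$ is the field $e$ given by
\[
n_t(x)\,e_t(x)=\sum_{m:X_t^m=x}e_{t-1}(X_{t-1}^m)+n\,\sigma_t(x),
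\]
with $e_t(x)=0$ in empty cells. Always $\|e\|_\infty\le M\tau\|\sigma\|_\infty$. The \emph{mean-field response} $\bar e$ is defined by its Fourier coefficients, $\hat{\bar e}_t(\chi)=\lambda_\chi\hat{\bar e}_{t-1}(\chi)+\hat\sigma_t(\chi)$. If no cell is ever empty, then for every real $\phi$,
\begin{equation}\label{eq:weak}
\hat\B(\phi,e)=\frac1N\sum_{r,x}\phi_r(x)\sigma_r(x)=\B(\phi,\bar e).
\end{equation}

\begin{lemma}\label{lem:energy}
If $\omega$ is good, then $\en{e-\bar e}\le8\eps\en{\bar e}$ for every real or complex source.
\end{lemma}

\begin{proof}
It suffices to treat real sources. Let $\delta=e-\bar e$. By \eqref{eq:weak}, $\B(\phi,\delta)=(\B-\hat\B)(\phi,e)$. Let $\delta^t$ agree with $\delta$ up to time $t$ and vanish afterwards. Then $2\B(\delta^t,\delta)=2\B(\delta^t,\delta^t)\ge\|\delta_t\|^2$. With $a^2=\max_t2\B(\delta^t,\delta^t)$, it follows that $\en{\delta^t}^2\le2a^2$ for all $t$. Now (c) gives $a^2/2\le\sqrt2\,\eps a\en e$. Hence $\en\delta\le4\eps\en e\le4\eps(\en{\bar e}+\en\delta)$, and the claim follows since $\eps\le1/8$.
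\end{proof}

Next we bound the influence of one vehicle. Fix a good $\omega$, a round $t<\tau$ and a cell $x$. The associated \emph{Green field} $\phi$ has $\phi_r=0$ for $r>t$ and $\phi_t=(M/n_t(x))\mathbf 1_x$. For $1\le r<t$, the value $\phi_r(x')$ is the average of $\phi_{r+1}(X_{r+1}^m)$ over the vehicles with $X_r^m=x'$. By \eqref{eq:B},
\begin{equation}\label{eq:green}
\hat\B(\phi,u)=u_t(x)\quad\text{for every field }u .
\end{equation}
For any trajectory $X$, put $V(X)=\sum_{r=1}^t(t-r+1)\,[\phi_r(X_r)-\phi_{r+1}(X_{r+1})]^2$.

\begin{lemma}\label{lem:green}
For every good configuration $(\tilde X^m)_m$, including $\omega$ itself,
\[
\sum_{r=1}^t\|\phi_r-1\|_\infty\le CG\ell,\qquad \frac1M\sum_mV(\tilde X^m)\le CG\ell .
\]
\end{lemma}

\begin{proof}
We follow Nash's method \cite{nash}. The vector $(\phi_r(X_r^m))_m$ is nonnegative and has mean $1$. Let $\nu_r$ be its variance. By (a),
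\[
\tfrac12\nu_r\le\|\phi_r^\circ\|^2\le2\nu_r,\qquad |\hat\phi_r(\chi)|\le2,\qquad \nu_t\le2N .
\]
The vector at time $r$ is an orthogonal projection of the vector at time $r+1$, so their squared distance is $\nu_{r+1}-\nu_r$. By (b), for $r<t$,
\begin{equation}\label{eq:diss}
Q(\phi_r,\phi_{r+1})\le2(\nu_{r+1}-\nu_r)+8\nu_{r+1}/\tau .
\end{equation}
Let $\mathcal N(\kappa)$ count the $\chi\ne1$ with $\gamma_\chi<\kappa$. By \eqref{eq:sup1}, $\nu_{r+1}\le2Q(\phi_r,\phi_{r+1})/\kappa+8\mathcal N(\kappa)$. For $32/\tau\le\kappa\le8$, these two inequalities give
\[
\nu_r\le(1-\kappa/8)\nu_{r+1}+2\kappa\mathcal N(\kappa).
\]
For $\ell\le j<t$, iterate this $j$ times with $\kappa=8\ell/j$. We obtain $\nu_{t-j}\le\rho_j$, where $\rho_j=2N$ for $j<\ell$ and $\rho_j=2/\tau+16\mathcal N(8\ell/j)$ otherwise. A character is counted in $\mathcal N(8\ell/j)$ for at most $8\ell/\gamma_\chi$ values of $j$. Hence $\sum_{j<\tau}\rho_j\le CG\ell$.

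Let $m'$ be a vehicle in cell $x$ at time $t$, and let $i=\lfloor(r+t)/2\rfloor$. Then
\[
\phi_r(X_r^m)-1=M\big[(\Pi_r\cdots\Pi_i-J)(\Pi_i\cdots\Pi_t-J)\big]_{mm'} .
\]
Column $m'$ of the second factor has squared Euclidean norm $\nu_i/M\le\rho_{t-i}/M$. Conditions (a), (b) and inequality \eqref{eq:sup1} are symmetric under time reversal. So the same argument bounds the squared norm of row $m$ of the first factor by $\rho_{i-r}/M$. Thus $\|\phi_r-1\|_\infty\le\rho_{t-i}+\rho_{i-r}$, which proves the first claim.

In the second claim, the term $r=t$ is at most $8N$ by (a). By (b), the other terms total at most $2\sum_{r<t}(t-r+1)Q(\phi_r,\phi_{r+1})$. By \eqref{eq:diss} and summation by parts, this is at most $C\sum_r\nu_r\le CG\ell$.
\end{proof}

Suppose that $\omega$ is good, and that $\omega'$ arises from it by replacing $X^m$ with $\tilde X^m$ for $m$ in a set $\mathcal I$ of size at most two. By (a), $\omega'$ has no empty cell. Let $e,e'$ be the responses of $\omega,\omega'$ to the same source. Equations \eqref{eq:weak} and \eqref{eq:green} give
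\[
e_t(x)-e_t'(x)=\frac1M\sum_{m\in\mathcal I}(\B_{\tilde X^m}-\B_{X^m})(\phi,e').
\]
The second expression in \eqref{eq:B} and Cauchy--Schwarz then yield
\begin{equation}\label{eq:swap}
|e_t(x)-e'_t(x)|^2\le\frac C{M^2}\Big(\sum_{r\le t}\frac{\|e_r'\|_\infty^2}{t-r+1}\Big)\sum_{m\in\mathcal I}\big(V(X^m)+V(\tilde X^m)\big).
\end{equation}

\begin{lemma}\label{lem:fluct}
For a deterministic complex source with $\|\sigma\|_\infty\le2$,
\[
\sum_t\E\|e_t-\E e_t\|_\infty^2\le C\eps^2\Big(1+\sum_t\|\E e_t\|_\infty^2\Big).
\]
\end{lemma}

\begin{proof}
Let $q=2\ell$. Let $a_t$ and $d_t$ be the $L^q$ norms of $\|e_t\|_\infty$ and $\|e_t-\E e_t\|_\infty$. Take an independent configuration $\tilde\omega=(\tilde X^m)_m$, and let $e^m$ be the response after $X^m$ is replaced with $\tilde X^m$. If $\omega$ and $\tilde\omega$ are both good, then \eqref{eq:swap} and Lemma~\ref{lem:green} give
\[
\sum_m|e_t(x)-e_t^m(x)|^2\le\frac{CG\ell}M\max_m\sum_{r\le t}\frac{\|e_r^m\|_\infty^2}{t-r+1}.
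\]
Otherwise the left side is at most $C\exp(3\ell)$. By Lemma~\ref{lem:good}, that case contributes at most $C\exp(3\ell-c\ell^2)$ to its $L^{q/2}$ norm.

Each $e^m$ has the law of $e$. In $L^{q/2}$, a maximum over at most $M$ indices costs a factor $M^{2/q}\le3$. We use this for the maxima over $m$ and over $x$. Then \eqref{eq:bblm} and the triangle inequality give
\[
d_t^2\le\frac{CG\ell^2}M\sum_{r\le t}\frac{a_r^2}{t-r+1}+\exp(-3\ell).
\]
Summing over $t$ gives $\sum_td_t^2\le C\eps^2(1+\sum_ta_t^2)$. Now use $a_t\le d_t+\|\E e_t\|_\infty$. Since $c_0$ is small, the terms $d_t^2$ on the right can be absorbed on the left.
\end{proof}

The last lemma shows that the cancellation in $S_{\chi,t}$ is never strong enough to make our error terms dominant.

\begin{lemma}\label{lem:one}
For $\chi\ne1$, we have $\max_{t<\tau}\E|S_{\chi,t}|^2\le6h_\chi$ and $h_\chi\ge c/\gamma_\chi$. In particular, $MH^*\ge cG$.
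\end{lemma}

\begin{proof}
Drop the index $\chi$ and let $a_t=\|S_t\|_{L^2}$. By stationarity, $S_{r+t}-\lambda^tS_r$ has the law of $S_t$. Hence $a_t\le a_r+a_{|t-r|}$ for all $r,t\ge0$. Squaring and averaging over $0\le r<\tau$ gives the first claim.

Write $\lambda=|\lambda|\vartheta$ with $|\vartheta|=1$, and put $U_r=\vartheta^{-r}\overline{\chi(X_r)}$. Then $|S_t|=|\sum_{j<t}|\lambda|^jU_{t-j}|$ and $\E|U_{r+1}-U_r|^2=2(1-|\lambda|)\le2\gamma$. Take $t=1+\lfloor1/(2\sqrt\gamma)\rfloor$. Since $1/\tau\le\gamma\le3/2$, we have $t<\tau$. For $j<t$ we also have $\|U_{t-j}-U_t\|_{L^2}\le1/\sqrt2$ and $|\lambda|^j\ge1-j\gamma\ge1/3$. Therefore $a_t\ge(1-1/\sqrt2)t/3\ge c/\sqrt\gamma$, and the first claim gives the second.
\end{proof}

\begin{theorem}\label{thm:main}
There are universal constants $c_0,C>0$ such that, for every mobility law satisfying Assumption~\ref{as:mob} with $\eps=\sqrt{G\ell^3/M}\le c_0$,
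\[
|H-H^*|\le C\eps H^* .
\]
\end{theorem}

\begin{proof}
Take $g=(M,-M,0,\dots,0)$, so that $\|g\|_M^2=2M$. Then $y_t=(e_t(X_t^m))_m$, where $e$ is the response of $\omega$ to
\[
\sigma_t=N(\mathbf 1_{X_t^1}-\mathbf 1_{X_t^2})=\sum_{\chi\ne1}\sigma_t^\chi,\qquad \sigma_t^\chi=\big(\overline{\chi(X_t^1)}-\overline{\chi(X_t^2)}\big)\chi .
\]
The mean-field response to $\sigma^\chi$ is $\bar e_t^\chi=(S^1_{\chi,t}-S^2_{\chi,t})\chi$, where $S^m$ is computed along $X^m$. The two sums are independent and centered. Hence, with $\bar e=\sum_{\chi\ne1}\bar e^\chi$,
\begin{equation}\label{eq:two}
\E\sum_t\|y_t\|_M^2=2M\tau H,\qquad \E\sum_t\|\bar e_t\|^2=2M\tau H^* .
\end{equation}
Take an independent configuration $\tilde\omega$. Let $\omega'$ be $\omega$ with $X^1,X^2$ replaced by $\tilde X^1,\tilde X^2$, so that $\omega'$ is independent of $\sigma$. Let $e'$ and $e^\chi$ be the responses of $\omega'$ to $\sigma$ and $\sigma^\chi$.

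\emph{Step 1: $e'$ is close to $\bar e$.} Let $\E'$ denote expectation given $X^1,X^2$, and put $\delta^\chi=e^\chi-\bar e^\chi$. Translating all trajectories of $\omega'$ by $x_0$ preserves its law and turns $e^\chi_t(x)$ into $\chi(x_0)e_t^\chi(x-x_0)$. It follows that $\E'e_t^\chi$ is a multiple of $\chi$, and that $\E'\langle\delta_t^\chi,\delta_t^{\chi'}\rangle=0$ for $\chi\ne\chi'$.

Apply Lemma~\ref{lem:energy} when $\omega'$ is good, and the bound $\|\delta^\chi\|_\infty\le CM\tau$ with Lemma~\ref{lem:good} otherwise. This gives $\en{\E'\delta^\chi}\le8\eps\en{\bar e^\chi}+\exp(-2\ell)$. Since $\E'\delta^\chi$ contains only the character $\chi$, the second inequality in \eqref{eq:sup2} yields
\[
\sum_t\|\E'\delta_t^\chi\|^2\le C\eps^2\big(1+\en{\bar e^\chi}^2/\gamma_\chi\big).
\]
By \eqref{eq:Q0},
\[
\en{\bar e^\chi}^2\le4\tau+\gamma_\chi\sum_t\|\bar e_t^\chi\|^2+\|\bar e_{\tau-1}^\chi\|^2 .
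\]
Lemma~\ref{lem:one} and $2/3\le1/\gamma_\chi\le\tau$ now give $\E\sum_t\|\E'\delta_t^\chi\|^2\le C\eps^2\tau h_\chi$. In particular, $\E\sum_t\|\E'e_t^\chi\|^2\le C\tau h_\chi$.

A multiple of $\chi$ has constant modulus, so $\|\E'e_t^\chi\|_\infty=\|\E'e_t^\chi\|$. Lemma~\ref{lem:fluct}, applied given $X^1,X^2$, therefore gives $\E\sum_t\|e_t^\chi-\E'e_t^\chi\|^2\le C\eps^2\tau h_\chi$. Adding the two errors and using orthogonality in $\chi$, we obtain
\begin{equation}\label{eq:step1}
\E\sum_t\|e_t'-\bar e_t\|^2\le C\eps^2M\tau H^* .
\end{equation}

\emph{Step 2: $e$ is close to $e'$.} Suppose that $\omega'$ is good, and let $\phi'$ be its Green field for $(r,x)$. By \eqref{eq:weak} and \eqref{eq:green}, $e_r'(x)=\sum_{i\le r}[\phi_i'(X_i^1)-\phi_i'(X_i^2)]$. So $\|e'\|_\infty\le CG\ell$ by Lemma~\ref{lem:green}. If $\omega$ is also good, \eqref{eq:swap} gives
\[
|e_t(x)-e_t'(x)|^2\le\frac{CG^2\ell^3}{M^2}\sum_{m=1,2}\big(V(X^m)+V(\tilde X^m)\big).
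\]
The Green field of $\omega$, and the event that $\omega$ and $\tilde\omega$ are good, are invariant under relabelling the vehicles. By Lemma~\ref{lem:green}, each $V$-term therefore has expectation at most $CG\ell$ on that event.

One of $\omega,\omega',\tilde\omega$ fails to be good with probability at most $3\exp(-c\ell^3)$, and $e,e'$ are always bounded by $M^2\tau$. Using Lemma~\ref{lem:one}, we conclude that
\begin{equation}\label{eq:step2}
\E\sum_t\|e_t-e_t'\|^2\le\frac{C\tau G^3\ell^4}{M^2}+\exp(-2\ell)\le C\eps^2\tau G\le C\eps^2M\tau H^* .
\end{equation}

By \eqref{eq:two}--\eqref{eq:step2} and the triangle inequality, $\E\sum_t\|e_t\|^2$ is within a factor $1\pm C\eps$ of $2M\tau H^*$. For good $\omega$, condition (a) shows that $\|y_t\|_M^2$ is within a factor $1\pm\eps$ of $\|e_t\|^2$. Other configurations again contribute at most $\exp(-2\ell)$. The theorem follows from \eqref{eq:two}.
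\end{proof}

The theorem separates the two mechanisms described in \cite{chen2}. Indeed,
\[
\E|S_{\chi,t}|^2=\sum_{r,r'=1}^t\lambda_\chi^{t-r}\,\overline{\lambda_\chi}^{\,t-r'}\ \E\chi(X_{r'}-X_r).
\]
The powers of $\lambda_\chi$ describe the shuffling of models. They involve one-step statistics only, because averaging erases which vehicle carried a model. The last factor describes the fusion of data, which stay on their vehicle and follow its whole route. No other feature of the mobility matters to leading order.

\section{Results for a Planar City}\label{sec:city}

\subsection{Settings}

Let $\mathcal C=\mathbb Z_L^2$, so $N=L^2$, and let $|x|$ be the Euclidean distance from $x$ to $0$ on the torus. The characters are $\chi_k(x)=\exp(\mathrm i\,k\cdot x)$ with $k\in\frac{2\pi}L\mathbb Z^2\cap(-\pi,\pi]^2$. At most $CN\rho^2$ nonzero frequencies satisfy $|k|\le\rho$. Hence, for nonincreasing $\psi\ge0$,
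\begin{equation}\label{eq:sum}
\sum_{k\ne0}\psi(|k|)\le CN\int_0^5\psi(\rho)\,\rho\,d\rho .
\end{equation}

Fix $A\ge1$. A mobility law has \emph{handover rate} $v\in(0,1]$ if $X_1-X_0$ has a symmetric distribution and
\[
\E|X_1-X_0|^2\le Av,\qquad |\lambda_k|\le1-v|k|^2/A\quad\text{for all }k .
\]
This restricts a single step only. It holds with a universal $A$ if, for instance, $v\le1/2$ and a step goes to each of the four adjacent cells with probability $v/4$ and is zero otherwise. Constants in this section may depend on $A$. A law with handover rate $v$ has $G\le CN\ln N/v$. So Theorem~\ref{thm:main} gives $H\asymp H^*$ whenever $nv\ge C\ell^4$.

Our main example is \emph{straight driving} with speed $v>0$. The position is uniform on $(\mathbb R/L\mathbb Z)^2$, and the cell is its integer part. The velocity, in cell widths per edge round, is a centered Gaussian with covariance $v^2I$. It is redrawn at Poisson times, on average once per cloud period. This law satisfies Assumption~\ref{as:mob}. It is mixing, because the pair of position and velocity satisfies Doeblin's condition.

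\begin{lemma}\label{lem:straight}
For $v\le1$, straight driving has handover rate $v$ with a universal $A$, and $H^*\le C\sqrt{\tau_e}/(nv^{3/2})$. For $v\ge1$, it has $G\le CN\ln N$ and $H^*\le C(1+\sqrt{\tau_e}/v^2)/n$.
\end{lemma}

\begin{proof}
Let $\kappa_k(d)=\E\chi_k(X_d-X_0)$ for $0\le d<\tau_e$. Condition on the redraw times, and let $\nu$ be their number in $[0,\tau_e]$. The displacement over $d$ rounds is then a centered Gaussian, independent of the starting point, with covariance $a^2I$ and $a^2\ge v^2d^2/(1+\nu)$. The function $y\mapsto\chi_k(\lfloor y\rfloor)$ on the continuous torus has unit norm. Its frequencies lie in $k+2\pi\mathbb Z^2$, so they have length at least $|k|$. By Parseval's identity, the conditional value of $\kappa_k(d)$ lies in $[0,\exp(-a^2|k|^2/2)]$. Since $\E\nu=1$, we get $\sum_{d<\tau_e}\kappa_k(d)\le1+C/(v|k|)$. With $\lambda_k=\kappa_k(1)\ge0$, this gives
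\begin{equation}\label{eq:straight}
\E|S_{k,t}|^2=\sum_{0\le i,j<t}\lambda_k^{i+j}\kappa_k(|i-j|)\le2\min\Big\{\tau_e,\frac1{1-\lambda_k}\Big\}\Big(1+\frac C{v|k|}\Big).
\end{equation}

A round contains no redraw with probability at least $1/2$. For $v\le1$, each adjacent cell is thus reached with probability at least $cv$, so $1-\lambda_k\ge cv|k|^2$. For $U$ uniform on $[0,1)$ we have $\E\lfloor U+\delta\rfloor^2\le\delta^2+|\delta|$, so $\E|X_1-X_0|^2\le Cv$. For $v\ge1$, the Parseval bound gives $1-\lambda_k\ge c\min\{1,v^2|k|^2\}$, which bounds $G$. In both cases, inserting the bound on $1-\lambda_k$ into \eqref{eq:straight} and summing with \eqref{eq:sum} bounds $H^*$.
\end{proof}

\subsection{Performance}

For parked vehicles $y_t=t\Pi_1g$, so $H\asymp\tau_e^2/n$ when $n\ge1$. The next theorem gives the range of possible gains over this value. Its parameter $s$ is, up to constants, the mean number of handovers of a vehicle in a cloud period.

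\begin{theorem}\label{thm:city}
Let a mobility law satisfy Assumption~\ref{as:mob} and have handover rate $v$. Put $s=v\tau_e$, and suppose that $nv\ge C\ell^4$ and $1\le s\le cN^{2/3}$. Then
\[
c\,\frac{\tau_e^2}{n\,s^{3/2}}\le H\le C\,\frac{\tau_e^2}{n\,s}.
\]
Up to constants, the upper bound is attained whenever $X$ is a Markov chain, and the lower bound is attained by straight driving.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $H^*$. We have $|S_{k,t}|\le\min\{\tau_e,A/(v|k|^2)\}$. So \eqref{eq:sum} gives $MH^*\le CN\tau_e/v$, which is the upper bound.

For the lower bound, consider
\[
u=\sum_kS_{k,t}\chi_k=N\sum_{r=1}^tP^{t-r}(X_r,\cdot),\qquad \|u-t\|^2=\sum_{k\ne0}|S_{k,t}|^2 .
\]
With probability at least $1/2$, the path $X_1,\dots,X_t$ has length at most $2As$. A walk with transition matrix $P$ has symmetric steps, so its mean squared displacement within $\tau_e$ steps is at most $As$. Hence $P^{t-r}(X_r,\cdot)$ puts at least half of its mass within distance $\sqrt{2As}$ of $X_r$.

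Let $B$ be the union of these balls. When the path has length at most $2As$, the set $B$ is covered by at most $1+\sqrt{2As}$ balls of twice the radius. Then $|B|\le Cs^{3/2}\le N/4$ and $\langle u-t,\mathbf 1_B\rangle\ge t/2-t/4$. Cauchy--Schwarz gives $\|u-t\|^2\ge cNt^2/s^{3/2}$. Averaging over $t$ proves the lower bound, and Lemma~\ref{lem:straight} shows that straight driving attains it.

Finally, let $X$ be Markov, so that $\E\chi_k(X_{r'}-X_r)=\lambda_k^{|r-r'|}$. Since $1-\lambda_k\le Av|k|^2/2$, at least $cN/s$ nonzero frequencies have $\lambda_k\ge1-1/\tau_e$. Each of them has $\E|S_{k,t}|^2\ge t^2\lambda_k^{2\tau_e}\ge t^2/16$. Thus $MH^*\ge cN\tau_e^2/s$.
\end{proof}

Replacing straight driving by the Markov chain with the same handover matrix therefore overstates the drift by a factor of order $\sqrt s$, which can be as large as $N^{1/3}$.

The theorem also gives counterparts, in large systems, of two observations in \cite{chen}. First, edge non-i.i.d.\ data gain the most. For parked vehicles with $g$ constant on each cell, $y_t=tg$, so the drift is of order $\tau_e^2$ rather than $\tau_e^2/n$. By Proposition~\ref{prop:rate}, mixing mobility removes this extra factor $n$ in the long run. Second, the benefit of speed saturates. For $\tau_l\ge2$ we have $D^2\asymp\tau_l^2(1+H)$, so no more than a constant factor is gained once $H\le1$. Within the range of Theorem~\ref{thm:city}, this happens at $v\asymp\tau_e/n$ for Markov mobility, and already at $v\asymp(\tau_e/n^2)^{1/3}$ for straight driving.

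\begin{remark}
The condition $nv\ge C\ell^4$ is necessary up to the logarithmic factor. Let a vehicle alternate forever between two adjacent cells with probability $v\le1/2$, and be parked otherwise. This law has handover rate $v$, so $H^*\le C\tau_e^2/(ns)$. Suppose that $n\ge1$, $nv\le1$ and $N$ is large. In expectation, at least $cN$ cells are then occupied and are never visited by a moving vehicle. On vectors that are constant on each such cell and zero elsewhere, the map $g\mapsto y_t$ is multiplication by $t$. Taking the trace of the form that defines $H$ gives $H\ge c\tau_e^2/n\ge csH^*$.
\end{remark}

We now fix the traffic and the cloud period, and vary only how often the edges aggregate. Let the vehicles drive straight at speed $1/b$ cell widths per local update, with $b$ a positive integer, and let $\tau_c=bs$. A local period $\tau_l$, which must be a proper divisor of $\tau_c$, then corresponds to $v=\tau_l/b$ and $\tau_e=s/v$.

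\begin{theorem}\label{thm:less}
Suppose that $n\ge Cb\ln^4(M\tau_c)$ and $1\le s\le cN^{2/3}$. Then
\[
D^2\ge c\,\frac{b^2\sqrt s}n\quad\text{if }\tau_l\le b,
\qquad\qquad
D^2\le\frac C{\sqrt v}\cdot\frac{b^2\sqrt s}n\quad\text{if }\tau_l=vb\text{ with }1\le v\le(s/n^2)^{1/5}.
\]
\end{theorem}

\begin{proof}
If $\tau_l\le b$, then $1/b\le v\le1$, and Theorem~\ref{thm:city} gives $D^2\ge\tau_l^2H\ge c\tau_c^2/(ns^{3/2})$. If $v\ge1$, then Lemma~\ref{lem:straight} and Theorem~\ref{thm:main} give
\[
D^2\le Cv^2b^2\Big(1+\frac{\sqrt{s/v}}{nv^2}\Big)=Cb^2\Big(v^2+\frac{\sqrt s}{n\sqrt v}\Big).
\]
The second term is the larger one when $v^5\le s/n^2$.
\end{proof}

For example, fix $b$ and take $n\asymp\ln^5N$ and $s\asymp N^{2/3}$. Then $v$ can be as large as $N^{2/15-o(1)}$. By Proposition~\ref{prop:rate}, aggregating every $vb$ updates reaches a small worst-case error at least $cv^{1/4}$ times sooner than aggregating after every update, with the learning rate tuned in both cases.

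The reason is that a model travels in a straight line only until it is averaged with the models of vehicles that head elsewhere. Frequent averaging turns this transport into diffusion. Persistence of direction is also what speeds up lifted Markov chains \cite{diaconis}.

\section{Conclusion}\label{sec:end}

We have computed the drift of Mob-HierFAVG for every stationary, homogeneous mobility law at sufficient density. For mixing laws, this drift determines the convex convergence rate. In a planar city, the Markov model is the least favorable mobility with a given handover rate, and for straight-driving vehicles the best local period can be much longer than the time spent in a cell.

The results assume independent vehicles, equal dataset sizes, exact gradients and a translation-invariant layout. The matching rate is asymptotic in the training time. The density condition is mild in the plane, but on a long ring it can require polynomially many vehicles per cell. Irregular road maps, interacting traffic, and data that stay correlated with fixed routes are not covered.

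\end{document}
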